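# Worst-Case Tracking Performance of Two-Channel Control Systems near Unstable Pole-Zero Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the optimal tracking cost of a single-input single-output system with two noisy channels can become near an unstable pole-zero cancellation. The controller is linear and time-invariant, the channel filters and the plant gain are fixed, and the up-link noise filter is strictly proper. The plant has at most $n$ unstable poles, and its coprime factors stay at distance at least $\delta$ from having a common unstable zero. For small $\delta$ and $n\le\log(1/\delta)$, the worst-case cost is shown to have order $n^{2\alpha+o(1)}\delta^{-4+2/n}$. Here $\alpha\in(0,1/2)$ is the exponent in Littlewood's problem on the mean spherical derivative of polynomials, whose value is open. For larger $n$, the base $n$ of the prefactor is replaced by $\log(1/\delta)$, and the upper bound carries an extra factor of order at most $\log^2 n$. The same bounds hold for the channel input powers. Plants with a bounded number of distinct unstable poles do not show this growth of the prefactor, whatever their multiplicities.

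## 1 Introduction

In networked control systems, unstable poles and non-minimum phase (NMP) zeros limit both the tracking accuracy and the smallest usable channel power. For a given plant, these limits are well understood. In [3], the optimal tracking error is expressed through the NMP zeros and unstable poles. In [2], the signal-to-noise ratio needed for stabilization over one channel is found. Chen, Hu, Guan, Chi and He [1] consider band-limited up-link and down-link channels with colored noise. They express the optimal performance through residues at poles and zeros of arbitrary multiplicity. Their simulations show that the cost diverges at a pole-zero cancellation, and that two cancellations are worse than one.

Such formulas do not say how large the cost can be when only the number $n$ of unstable poles and the distance $\delta$ from cancellation are known. This question concerns the size of the solutions of the Bezout identity, which has been studied in two regimes. When the degree is unrestricted, it is the quantitative form of Carleson's corona theorem [4]. Uchiyama's upper bound is $C\delta^{-2}\log(1/\delta)$ (see [6]), and Treil [5] raised Tolokonnikov's lower bound $c\delta^{-2}$ to $c\delta^{-2}\log\log(1/\delta)$. When the degree is fixed, Fricain, Hartmann, Ross and Timotin [7, 8] give power bounds in $\delta$ with degree-dependent constants. The power $\delta^{-2+1/n}$ is already visible in the classical examples built from repeated zeros (compare [8, 9]), and no novelty is claimed for that power alone.

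The goal of this paper is the joint dependence on $n$ and $\delta$. It turns out to be governed by the quantity introduced by Littlewood [10],

$$
\Lambda_m=\sup_{\deg p\le m}\int_{|z|<1}\frac{|p'|}{1+|p|^2}\,dA,\qquad
\alpha=\limsup_{m\to\infty}\frac{\log\Lambda_m}{\log m},
\tag{1}
$$

where $p$ ranges over complex polynomials. Lewis and Wu [11] proved $\alpha<1/2$, and Eremenko [12] proved $\alpha>0$.

The contributions are as follows. First, the optimal cost of [1] is bounded above in terms of $\alpha$, uniformly in the number of NMP zeros. Second, real plants are constructed which show that $\alpha$ cannot be replaced by a smaller exponent. Third, the same bounds are obtained for each channel input power. Finally, repeated poles and zeros are shown to give the worst power of $\delta$, but not the worst growth in $n$.

The upper bound starts from Carleson's contour and duality argument [4]. In the lower bound, the use of iteration comes from Eremenko [12] and from the fractal approximation of Carleson and Jones [13]. Randomizing the iterates is in the spirit of the conformal snowflakes of Beliaev and Smirnov (see [15]). The new step turns a polynomial with a large Littlewood integral into a well-separated polynomial pair whose residues all point in nearly the same direction.

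Section 2 formulates the problem. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

The notation is as follows. $D(a,\rho)$ is an open disc, $\mathbb D=D(0,1)$, $\mathbb T=\partial\mathbb D$, and $dA$ is area measure. The set of real, proper, stable rational functions is $\mathbb RH_\infty$. The norm $\|\cdot\|_2$ is the $H_2$ norm on the imaginary axis, and $\|\cdot\|_1$ is the normalized $L^1$ norm on $\mathbb T$. Positive constants $c,C$ may change from line to line, but never depend on $n$, $\delta$ or the plant's all-pass factors.

## 2 Problem Formulation

The loop is that of [1]:

$$
u=K_1r+K_2(F_2y+H_2n_2),\qquad y=P(F_1u+H_1n_1),\qquad e=r-y .
$$

The filters $F_1,H_1$ describe the down-link, and $F_2,H_2$ describe the up-link. The plant is $P=P_0L/B$, where $L,B\in\mathbb RH_\infty$ are all-pass. The zeros of $L$ are the NMP zeros of the plant, and the zeros of $B$ are its unstable poles. The gain of $P$ equals that of $P_0$ at every frequency.

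**Assumption 2.1.** The functions $P_0,F_1,F_2,H_1,H_2\in\mathbb RH_\infty$ are fixed, and only $H_1$ may vanish identically. $P_0$ is minimum phase, and $P_0,H_2$ are strictly proper. The reference $r$ is stationary with finite mean square. The noises $n_1,n_2$ are white with intensities $\sigma_1^2\ge0$ and $\sigma_2^2>0$. The three signals are uncorrelated.

Put $G=F_2P_0F_1$ and $N=GL$, so that $F_2PF_1=N/B$. The distance from cancellation is

$$
\delta(P)=\inf_{\operatorname{Re}s>0}\max\{|B(s)|,|N(s)|\}.
$$

**Remark 2.1.** This is the infimal size, in the $H_\infty$ norm, of complex perturbations of $B$ and $N$ that create a common zero in the right half-plane.

If $\delta(P)>0$, the stabilizing linear time-invariant two-parameter controllers are

$$
[K_1\;K_2]=X^{-1}[Q\;\,Y],\qquad X,Y,Q\in\mathbb RH_\infty,\qquad XB-YN=1. \tag{2}
$$

They give

$$
\begin{aligned}
u&=BQr+F_2P_0LYH_1n_1+BYH_2n_2,\\
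y&=P_0L\,(F_1Qr+XH_1n_1+F_1YH_2n_2).
\end{aligned} \tag{3}
$$

For fixed nonnegative weights, not all zero, let

$$
J=\varepsilon_1Ee^2+\varepsilon_2Eu^2+\varepsilon_3Ey^2,\qquad J^*(P)=\inf_{(2)}J .
$$

The index in [1] also subtracts the constant $\varepsilon_2\Gamma_u+\varepsilon_3\Gamma_y$, where $\Gamma_u,\Gamma_y$ are the channel power limits.

Let $\mathcal P(n,\delta)$ be the set of plants with $\deg B\le n$ and $\delta(P)\ge\delta$. The degree of $L$ is unrestricted. The worst-case performance is

$$
\mathcal J(n,\delta)=\sup_{P\in\mathcal P(n,\delta)}J^*(P).
$$

A truncated form of (1) is convenient:

$$
I(p)=\int_{\mathbb D\cap\{|p|<1\}}|p'|\,dA,\qquad I_m=\sup_{\deg p\le m}I(p).
$$

Clearly $I_m\le2\Lambda_m$. By Fubini's theorem, the integral in (1) equals $\int_0^\infty 2t^2(1+t^2)^{-2}I(p/t)\,dt$, so $\Lambda_m\le\frac\pi2I_m$. Hence $I_m$ also has growth exponent $\alpha$.

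Besides $\alpha>0$, the proofs use three classical facts.

* **(F1) Duality** [17, Ch. IV]. Let $B$ be a finite Blaschke product and $Y_0\in H^\infty(\mathbb D)$. The least norm in $Y_0+BH^\infty$ is the supremum of $\big|\frac1{2\pi i}\oint_{\mathbb T}Y_0hB^{-1}dz\big|$ over $h\in H^1$ with $\|h\|_1\le1$. The minimizer is unique and rational.
* **(F2) Carleson embedding** [17, Chs. II, VI]. For a positive measure $\mu$ on $\mathbb D$ and $h\in H^1$, one has $\int|h|\,d\mu\le C\|h\|_1\sup_\varphi\int|\varphi'|\,d\mu$. Here $\varphi$ ranges over the automorphisms of $\mathbb D$.
* **(F3) Koebe's theorems** [18, Ch. 2]. If $\varphi$ is univalent on $D(w,\rho)$, its image contains $D(\varphi(w),\rho|\varphi'(w)|/4)$. Moreover, $|\varphi'|\ge\frac4{27}|\varphi'(w)|$ on $D(w,\rho/2)$.

## 3 Tracking performance limitations

The main result is the following.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $0<\beta_1<\alpha<\beta_2$. There are $c,C,\delta_0>0$, depending only on the fixed data and on $\beta_1,\beta_2$, with the following property. For all $n\ge1$ and $0<\delta\le\delta_0$, with $k=\min\{n,\log(1/\delta)\}$,*

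$$
c\,k^{2\beta_1}\,\delta^{-4+2/n}\;\le\;\mathcal J(n,\delta)\;\le\;C\,k^{2\beta_2}\,\delta^{-4+2/n}\,\log^2\frac{2n}{k}. \tag{4}
$$

**Proof.** Choose $s_0>0$ with $G(s_0)H_2(s_0)\ne0$. From now on, transfer functions are regarded as functions of $z=(s-s_0)/(s+s_0)$. We take $\delta_0\le1/3$, so that $k\ge1$. Steps 1 and 2 prove the upper bound, and Steps 3 to 7 prove the lower bound.

**Step 1: reduction to an area integral.** Let $P\in\mathcal P(n,\delta)$, and let $\gamma$ be the least value of $\|Y\|_\infty$ subject to $1+YN\in BH^\infty$. By (F1) the minimizer is rational, and by uniqueness it is real. Take $X=(1+YN)/B$ and $Q=0$. This controller is proper because $N$ is strictly proper. Since $\|X\|_\infty\le1+\|G\|_\infty\gamma$, equation (3) gives

$$
Ee^2+Eu^2+Ey^2\le C(1+\gamma^2). \tag{5}
$$

On $\{|B|<\delta\}$ we have $|N|\ge\delta$, and $Y/B+1/(NB)$ is analytic there. So for almost every $t\in(0,\delta)$,

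$$
\left|\frac1{2\pi i}\oint_{\mathbb T}\frac{Yh}{B}\,dz\right|
=\left|\frac1{2\pi i}\oint_{|B|=t}\frac{h}{NB}\,dz\right|
\le\frac1{2\pi\delta t}\int_{|B|=t}|h|\,|dz| .
$$

Multiply by $t$ and integrate over $(0,\delta)$. The coarea formula and (F1) yield

$$
\gamma\le\frac1{\pi\delta^2}\sup_{\|h\|_1\le1}\int|h|\,d\mu_B,\qquad
d\mu_B=\frac{|B'|}{\delta}\,\mathbf 1_{\{|B|<\delta\}}\,dA. \tag{6}
$$

**Step 2: estimate of the integral.** For every Blaschke product $B$ of degree at most $n$, there is a polynomial $p$ of degree at most $Ck$ such that

$$
|p|<1,\qquad |B'|/\delta\le4|p'|+4\qquad\text{on }\{|z|<\tfrac12,\ |B|<\delta\}. \tag{7}
$$

If $k=\log(1/\delta)$, take a Taylor polynomial of $B/(2\delta)$ with error at most $1/4$ on $|z|\le3/4$. Degree $Ck$ suffices, and Cauchy's estimate gives (7).

If $k=n$, let $v=\prod_j(1-\bar a_jz)$, where the $a_j$ are the zeros of $B$. On $|z|\le7/8$ we have $|v|\le2^n$ and $|1/v|\le8^n$. Hence a Taylor polynomial $\tilde v$ of $1/v$, of degree at most $Cn$, satisfies $|v\tilde v-1|\le1/2$ on $|z|\le3/4$. Then $|(v\tilde v)'|\le2$ on $|z|\le1/2$, and $p=Bv\tilde v/(2\delta)$ satisfies (7).

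Fix $\beta'\in(\alpha,\beta_2)$. The integral of $|p'|$ over $D(0,\rho)\cap\{|p|<1\}$ equals $\rho\,I(p(\rho\,\cdot))$. Therefore

$$
\mu_B(D(0,\rho))\le C\rho\,k^{\beta'},\qquad \rho\le\tfrac12. \tag{8}
$$

For an automorphism $\varphi$ of $\mathbb D$ and a measurable set $S$,

$$
\int_{\varphi(S)}|h|\,d\mu_B=\int_S|(h\circ\varphi)\varphi'|\,d\mu_{B\circ\varphi},\qquad \|(h\circ\varphi)\varphi'\|_1=\|h\|_1. \tag{9}
$$

A function in the unit ball of $H^1$ is bounded by $4/3$ on $|z|\le1/2$. Thus, for every ball $\Delta$ of radius $\rho\le1/2$ in the metric $|z-w|/|1-\bar wz|$,

$$
\int_\Delta|h|\,d\mu_B\le C\rho\,k^{\beta'}\|h\|_1. \tag{10}
$$

*Suppose first that $\delta^{1/n}\le1/12$.* We use Cartan's covering argument in this metric. Let $n'=\deg B$, which we may assume is positive. If $|B(z)|<\delta$, then for some $j\le n'$ the ball with center $z$ and radius $3\delta^{1/n}j/n'$ contains at least $j$ zeros. Otherwise we would have $|B(z)|\ge(3\delta^{1/n}/n')^{n'}n'!\ge\delta$.

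Select disjoint balls of this kind greedily, taking larger radii first. Their radii sum to at most $3\delta^{1/n}$, and their doubles cover $\{|B|<\delta\}$. By (10), the supremum in (6) is at most $Ck^{\beta'}\delta^{1/n}$.

*Suppose next that $\delta^{1/n}>1/12$.* Cover $\{|z|\le1-1/(2n)\}$ by balls of radius $1/2$ whose centers $z_j$ satisfy $\sum_j(1-|z_j|)\le C\log(2n)$. Applying (10) to $h=(1-|z_j|^2)/(1-\bar z_jz)^2$ shows that the $j$th ball has $\mu_B$-measure at most $C(1-|z_j|)k^{\beta'}$.

The remaining annulus has area at most $\pi/n$, while $\int_{|B|<\delta}|B'|^2\,dA\le\pi n\delta^2$. By the Cauchy–Schwarz inequality its $\mu_B$-measure is at most $\pi$. So $\mu_B(\mathbb D)\le Ck^{\beta'}\log(2n)$, and the same bound holds for every $B\circ\varphi$. By (9) and (F2), the supremum in (6) is at most $Ck^{\beta'}\log(2n)$.

In both cases,

$$
\gamma\le C\,k^{\beta'}\delta^{-2+1/n}\log(2n)\le C\,k^{\beta_2}\delta^{-2+1/n}\log\frac{2n}k. \tag{11}
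$$

Together with (5), this proves the upper bound in (4).

**Step 3: reduction of the lower bound to a residue sum.** By (3),

$$
Eu^2\ge\sigma_2^2\|H_2Y\|_2^2,\qquad \min\{Ey^2,Ee^2\}\ge\sigma_2^2\|F_1P_0H_2Y\|_2^2. \tag{12}
$$

Let $W$ be either $H_2$ or $F_1P_0H_2$. It does not vanish at $z=0$, and we put $V=W/W(0)$. Choose $\rho_*,g_0\in(0,1)$ with $|G|\ge g_0$ on $|z|\le\rho_*$, and set $\lambda=3\delta/(2g_0)$.

Suppose that $b_1,b_2$ are real polynomials of degree $n$, with all zeros in $\mathbb D$, such that

$$
\begin{gathered}
\tfrac12\le|b_1|,|b_2|\le\tfrac32\ \text{ on }\mathbb T,\qquad
\max\{|b_1|,|b_2|\}\ge\lambda\ \text{ on }\mathbb D,\\
|b_1|\ge\lambda\ \text{ for }\rho_*\le|z|\le1.
\end{gathered} \tag{13}
$$

Then $b_j^*(z)=z^nb_j(1/z)$ has modulus between $1/2$ and $3/2$ on $\overline{\mathbb D}$. So $B=b_1/b_1^*$ and $L=b_2/b_2^*$ define a plant in $\mathcal P(n,\delta)$. For any controller (2),

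$$
\frac{V}{b_1b_2}=\frac{VX}{b_1^*b_2}-\frac{VYG}{b_2^*b_1}.
$$

The first term on the right is analytic at the zeros of $b_1$. Hence

$$
\Phi:=\sum_{b_1(a)=0}\operatorname{Res}_a\frac V{b_1b_2}
=-\frac1{2\pi i}\oint_{\mathbb T}\frac{VYG}{b_2^*b_1}\,dz,
\qquad |\Phi|\le C\|WY\|_1\le C\|WY\|_2. \tag{14}
$$

The last inequality holds because normalized arc length on $\mathbb T$ corresponds to the probability measure $s_0\,d\omega/(\pi(s_0^2+\omega^2))$, which has bounded density.

We shall find $c_1\in(0,1/3)$ such that, whenever $\delta\le c_1^n$, some pair satisfies (13) and, for both choices of $W$,

$$
|\Phi|\ge c\,n^{\beta_1}\delta^{-2+1/n}. \tag{15}
$$

Fix $\beta\in(\beta_1,\alpha)$ for the rest of the proof.

**Step 4: a real polynomial with a large Littlewood integral.** We claim that there are a real polynomial $q$ of degree $d\ge2$ and an open set $U\subset D(4i,1)$ with

$$
|q|\le2\ \text{ on }U,\qquad \int_U|q'|\,dA\ge2000\,d^{\beta}. \tag{16}
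$$

Take $\beta''\in(\beta,\alpha)$. For arbitrarily large $m$ there is, after a translation, a polynomial $p$ of degree at most $m$ such that

$$
\int_U|p'|\,dA\ge m^{\beta''},\qquad U=D(4i,1)\cap\{|p|<1\}.
$$

Since $\int_U|p'|^2\,dA\le\pi m$, the area $|U|$ is at least $1/(\pi m)$. For any $a\in\mathbb C$, the mean of $|\zeta-a|^{-1}$ over $\zeta\in U$ is therefore at most $2\sqrt{\pi/|U|}\le2\pi\sqrt m$.

For $|z|\le6$ and $\zeta\in U$, we have $|z-a|/|\zeta-a|\le1+11/|\zeta-a|$. Take logarithms, average over $U$ using Jensen's inequality, and sum over the zeros $a$ of $p$. This gives $|p(z)|\le(71\sqrt m)^m$ for $|z|\le6$.

Put $x=(z+4i)/(8i)$ and

$$
\chi(z)=\sum_{j=K+1}^{2K+1}\binom{2K+1}{j}x^j(1-x)^{2K+1-j}.
$$

On $D(-4i,3/2)$ we have $|x|\le3/16$, so $|\chi|\le(57/64)^K$. By symmetry, $|1-\chi|\le(57/64)^K$ on $D(4i,3/2)$. For a suitable $K=O(m\log m)$, the real polynomial

$$
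q(z)=\chi(z)p(z)+\overline{\chi(\bar z)p(\bar z)}
$$

therefore satisfies $|q-p|\le1$ on $D(4i,3/2)$, and hence $|q'-p'|\le2$ on $U$. Thus $\int_U|q'|\,dA\ge m^{\beta''}-2\pi$, while $d=O(m\log m)$. This gives (16) for large $m$. The Cauchy–Schwarz bound $\int_U|q'|\,dA\le2\pi\sqrt d$ shows that $d\ge2$.

The polynomial $q$ is now fixed, and later constants may depend on it.

**Step 5: iteration and separation from critical values.** We claim that there is $R_0$ with the following property. For every $\ell\ge1$, with $M=d^\ell$, there is a real polynomial $T$ of degree $2M$ that has no real zeros and no critical values in $\mathbb D$, and that satisfies

$$
\{|T|<1\}\subset D(0,R_0),\qquad |T(z)|\le(C|z|)^{2M}\quad(|z|\ge1). \tag{17}
$$

Moreover, at its zeros $a$ the numbers $r_a=1/|T'(a)|$ satisfy

$$
r_a\ge C^{-\ell},\qquad \sum_ar_a\ge c\,M^\beta/\sqrt\ell. \tag{18}
$$

Let $q_j(z)=q(z)+s_j+t_jz$ for $1\le j\le\ell$, where all $s_j,t_j$ are independent and uniform on $[-6,6]$. Put $\Pi_j=q_j\circ\dots\circ q_1$ and $\Pi_0(z)=z$. On $U_0=\{z\in U:|q'(z)|\ge10\}$ we have $|q_j'|\ge\frac25|q'|\ge4$. By (16),

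$$
\int_{U_0}\tfrac25|q'|\,dA\ge720\,d^\beta .
$$

Call $z$ *good* if $\Pi_j(z)\in U_0$ for $0\le j<\ell$ and $\Pi_\ell(z)\in D(4i,1)$.

For $z\in U$, the map $(s,t)\mapsto q(z)+s+tz$ has Jacobian $\operatorname{Im}z\in(3,5)$. It reaches every point of $D(4i,1)$ with $|t|<7/3$ and $|s|<16/3$. So $q_j(z)$ has density at least $1/720$ on $D(4i,1)$. The chain rule and successive conditioning give

$$
E\int_{\rm good}|\Pi_\ell'|\,dA\ge\pi\left(\frac1{720}\int_{U_0}\tfrac25|q'|\,dA\right)^{\ell}\ge\pi M^\beta .
$$

Fix parameters for which the integral is at least $\pi M^\beta$. By the change of variables $w=\Pi_\ell(z)$, some $w_0\in D(4i,1)$ satisfies

$$
\sum_{z\ {\rm good},\ \Pi_\ell(z)=w_0}|\Pi_\ell'(z)|^{-1}\ge M^\beta. \tag{19}
$$

Choose $\rho_0\in(0,1)$ such that $|q'(\zeta)-q'(z)|\le1$ whenever $z\in U$ and $|\zeta-z|\le\rho_0$. For $z\in U_0$, the map $q_j$ expands distances on $D(z,\rho_0)$ by a factor of at least 3. Hence an inverse branch of $q_j$ maps $D(q_j(z),\rho_0)$ into $D(z,\rho_0)$. By composition, each point in (19) determines a univalent inverse branch of $\Pi_\ell$ on $D(w_0,\rho_0)$.

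The critical values of $f\circ g$ are those of $f$ together with the $f$-images of those of $g$. So $\Pi_\ell$ has at most $\ell(d-1)$ distinct critical values. By comparing areas, some $w\in D(w_0,\rho_0/2)$ lies at distance at least $\rho_1=\rho_0/(2\sqrt{\ell d})$ from all of them. Distinct inverse branches take distinct values at $w$. So (F3) and (19) give

$$
\sum_{\Pi_\ell(z)=w}|\Pi_\ell'(z)|^{-1}\ge\tfrac4{27}M^\beta .
$$

Define

$$
T=(\Pi_\ell-w)(\Pi_\ell-\bar w)/\rho_1 .
$$

Here $\operatorname{Im}w>5/2$ and $|w|<11/2$. The polynomial $T$ is real and has no real zeros. Its critical values are $(\operatorname{Im}w)^2/\rho_1$ and the numbers $(v-w)(v-\bar w)/\rho_1$, where $v$ is a critical value of $\Pi_\ell$. Since $\Pi_\ell$ is real, both $|v-w|$ and $|v-\bar w|$ are at least $\rho_1$, and one of them is at least $\operatorname{Im}w$. So no critical value of $T$ lies in $\mathbb D$. At each zero, $|T'(a)|\le11|\Pi_\ell'(a)|/\rho_1$, which gives the sum in (18).

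Choose $R_0\ge10$ so that $|q_j(z)|\ge|z|$ for $|z|\ge R_0$ and all parameter values. This gives the inclusion in (17). It also shows that the orbit $\Pi_j(a)$ of each zero stays in $D(0,R_0)$. Hence $|\Pi_\ell'(a)|\le C^\ell$, which gives the first part of (18). Finally, iterating $|q_j(z)|\le C\max\{1,|z|\}^d$ gives the growth bound in (17).

**Step 6: aligning the residues.** The set $T^{-1}(\mathbb D)$ is a disjoint union of conformal images of $\mathbb D$, one for each zero. By (F3), the discs $\Delta_a=D(a,r_a/4)$ are disjoint and lie in $\{|T|<1\}$. On $\Delta_a$, the function $T(z)/(T'(a)(z-a))$ is bounded by 4 and equals 1 at $a$. The Schwarz lemma gives

$$
\left|\frac{T(z)}{T'(a)(z-a)}-1\right|\le\frac{20|z-a|}{r_a},\qquad z\in\Delta_a. \tag{20}
$$

Let $|z-a|\le r_a/8$, let $b\ne a$ be another zero, and let $\xi\in\Delta_b$. Then $r_a/8\le|z-\xi|\le2R_0$ and $|z-\xi|\le2|z-b|$. Therefore, by (18),

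$$
\sum_{b\ne a}\frac{r_b^2}{|z-b|^2}
\le\frac{64}\pi\sum_{b\ne a}\int_{\Delta_b}\frac{dA(\xi)}{|z-\xi|^2}
\le128\log\frac{16R_0}{r_a}\le C\ell. \tag{21}
$$

For $|z|\ge R:=2R_0$, the corresponding sum over all zeros is at most 16, because $\sum_br_b^2\le16R_0^2$.

Let $\theta\in(0,1/4)$ be a small absolute constant, and let $0<\eta\le\theta$. For each zero $a$, choose a complex number $\tau_a$ with

$$
|\tau_a|=\eta r_a,\qquad \tau_a^5\,T'(a)^6>0,\qquad \tau_{\bar a}=\overline{\tau_a}.
$$

Define two real polynomials of degree $6M$:

$$
A_1=200\,\eta^{-3}T^3,\qquad
A_2=A_1\left(1+\sum_b\left[\frac{\tau_b^2}{(z-b)^2}+\frac{\tau_b^3}{(z-b)^3}\right]\right). \tag{22}
$$

There are no first-order terms in the brackets, so their interaction is controlled by (21). Indeed, outside $\Delta_b$ the $b$th bracket has modulus at most $2\eta^2r_b^2/|z-b|^2$. We can therefore take $\eta=c/\sqrt\ell$ so that two bounds hold:

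* on $|z-a|\le r_a/8$, the brackets with $b\ne a$ have total modulus at most $\theta$;
* on $|z|\ge R$, all the brackets have total modulus at most $\theta$.

Write $x=(z-a)/\tau_a$ and $D_a=\{|x|\le1/4\}$. The number $\omega_a=T'(a)\tau_a/\eta$ has modulus one. By (20), on $D_a$,

$$
A_1=200\,\omega_a^3x^3(1+O(\theta)),\qquad
A_2=200\,\omega_a^3(1+x+x^3)(1+O(\theta)), \tag{23}
$$

with absolute implied constants. For small $\theta$, it follows that

$$
\begin{gathered}
|A_2|\ge2\ \text{ on }\textstyle\bigcup_aD_a,\qquad
|A_1|\ge2\ \text{ outside }\textstyle\bigcup_a\operatorname{int}D_a,\\
|A_1+A_2|\ge3\ \text{ for }|z|\ge R.
\end{gathered} \tag{24}
$$

The second inequality holds on each $\partial D_a$ by (23), and it extends to the exterior by the maximum principle for $1/A_1$.

The residue of $x^{-3}(1+x+x^3)^{-1}$ at $0$ is 1, and the choice of phase gives $\tau_a\omega_a^{-6}=\eta r_a$. Thus every continuous $\phi$ with $|\phi-1|\le\theta$ on the circles $\partial D_a$ satisfies

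$$
\frac1{2\pi i}\oint_{\partial D_a}\frac{\phi\,dz}{A_1A_2}=\frac{\eta r_a}{200^2}\,(1+O(\theta)).
$$

Fix $\theta$ so that (24) holds and this last error is at most $1/2$. By (18),

$$
\operatorname{Re}\sum_a\frac1{2\pi i}\oint_{\partial D_a}\frac{\phi\,dz}{A_1A_2}\ge c\,\frac{M^\beta}{\ell}. \tag{25}
$$

**Step 7: construction of the plant.** Let $n\ge12d$, and take the largest $\ell$ with $6d^\ell\le n/2$. The right side of (25) is then at least $cn^\beta/\log n$. Put

$$
\tau=\frac{\lambda^{1/n}}{2R},\qquad f_j(z)=\lambda A_j(z/\tau),\qquad b_1=f_1+z^n,\qquad b_2=f_2-z^n .
$$

By (17) and Step 6, $|A_j(z)|\le(C|z|)^{n/2}$ for $|z|\ge R$. Hence $|f_j|\le(C\lambda^{1/n})^{n/2}$ on $\overline{\mathbb D}$ when $\lambda<1$. If $\delta^{1/n}$ is below a small constant, both this bound and $\lambda$ are at most $\rho_*^n/2$. The first and third conditions of (13) follow. By Rouché's theorem, all zeros of $b_1$ and $b_2$ lie in $\mathbb D$.

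The second condition follows from (24). For $|z|\le\tau R$, we have $\max_j|f_j|\ge2\lambda$ and $|z|^n\le2^{-n}\lambda$. For $|z|\ge\tau R$, we have $|b_1+b_2|=|f_1+f_2|\ge3\lambda$.

We now estimate $\Phi$ in two parts. The zeros of $b_1$ in $|z|\le\tau R$ lie inside the discs $\tau D_a$, on which $b_2\ne0$. Their contribution to $\Phi$ is

$$
\frac{\tau}{\lambda^2}\sum_a\frac1{2\pi i}\oint_{\partial D_a}\frac{\phi(\zeta)\,d\zeta}{A_1(\zeta)A_2(\zeta)},
\qquad \phi(\zeta)=\frac{Vf_1f_2}{b_1b_2}(\tau\zeta).
$$

On these circles, $|\phi-1|\le C(2^{-n}+\lambda^{1/n})$. For large $n$ and small $\delta^{1/n}$, inequality (25) applies. This contribution then has real part at least $c\,\tau\lambda^{-2}n^\beta/\log n$.

In the annulus $\tau R\le|z|\le1$, the function $f_1+f_2$ has no zeros, and

$$
\frac1{b_1b_2}=\frac1{(f_1+f_2)b_1}+\frac1{(f_1+f_2)b_2}.
$$

So the remaining zeros of $b_1$ contribute

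$$
\frac1{2\pi i}\left(\oint_{|z|=1}-\oint_{|z|=\tau R}\right)\frac{V\,dz}{(f_1+f_2)b_1}.
$$

We have $|b_1|\ge1/2$ on the outer circle and $|b_1|\ge\lambda$ on the inner one. This contribution therefore has modulus at most $C(\lambda^{-1}+\tau R\lambda^{-2})\le C\tau\lambda^{-2}$. Consequently

$$
|\Phi|\ge\tau\lambda^{-2}\left(c\,n^\beta/\log n-C\right).
$$

This proves (15) for all $n$ at least some $n_0$, provided $\delta^{1/n}$ is below a small constant.

For each of the finitely many $n<n_0$, take $b_1=z^n$ and $b_2=(z-t)^n$ with $t=2\lambda^{1/n}$. Then (13) holds for small $\delta$, and

$$
|\Phi|=\binom{2n-2}{n-1}t^{1-2n}(1+O(t)).
$$

After decreasing $c_1$ and $c$, we obtain (15) for every $n\ge1$ and $\delta\le c_1^n$.

Finally, set $\delta_0=c_1$. If $\delta\le c_1^n$, then (12), (14) and (15) give the lower bound in (4). If $c_1^n<\delta\le c_1$, use the construction of degree $n'=\lfloor\log\delta/\log c_1\rfloor<n$. Since $n'\ge ck$ and $c_1^2\le\delta^{1/n'}\le c_1$, the lower bound follows again. ∎

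**Remark 3.1.** For $n\le\log(1/\delta)$, the last factor in (4) is constant. In particular,

$$
\lim_{n\to\infty}\frac{1}{\log n}\,\log\Big(\limsup_{\delta\to0}\,\delta^{4-2/n}\mathcal J(n,\delta)\Big)=2\alpha .
$$

Finding the exponent of the worst-case cost in the number of unstable poles is therefore equivalent to finding Littlewood's exponent. This holds for any channels that satisfy Assumption 2.1.

**Remark 3.2.** Beliaev and Smirnov [14] identify $\alpha$ with the extremal growth exponent for the length of Green's lines of simply connected domains. Their argument invokes fractal approximation results of Binder–Jones and Binder–Makarov–Smirnov. That exponent lies between $0.23$ [15] and $0.46$ [16], and Carleson and Jones [13] conjecture that it is $1/4$. With this identification, their conjecture is equivalent to the prefactor being $n^{1/2+o(1)}$. The identification is not used in the proofs here.

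The same proof shows which channel input power constraints $Eu^2<\Gamma_u$ and $Ey^2<\Gamma_y$ can be guaranteed.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the constants can be chosen so that the following hold for all $n\ge1$ and $0<\delta\le\delta_0$.*

1. *If $\Gamma_u$ and $\Gamma_y$ both exceed the upper bound in (4), every plant in $\mathcal P(n,\delta)$ has a controller (2) that meets both constraints.*
2. *There is a plant in $\mathcal P(n,\delta)$, with at most $n$ NMP zeros, for which every controller (2) makes each of $Eu^2$, $Ey^2$ and $Ee^2$ at least the lower bound in (4).*

**Proof.** The first statement follows from (5) and (11). The plant in Step 7 is the same for both choices of $W$, so the second follows from (12), (14) and (15). ∎

Thus, for the constructed plant, unlimited power in one channel does not remove the requirement on the other.

## 4 Example Studies

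The following examples are worked analytically.

**Example 1: one and two cancellations.** As $\delta\to0$, Theorem 3.1 shows that $\mathcal J(1,\delta)$ has order $\delta^{-2}$ and $\mathcal J(2,\delta)$ has order $\delta^{-3}$. This quantifies the observation made in the second example of [1]. For every fixed $n$, the end of Step 7 shows that an $n$-fold pole next to an $n$-fold zero attains the worst power $\delta^{-4+2/n}$.

**Example 2: repeated poles.** Suppose that $P\in\mathcal P(n,\delta)$ has only $\nu\ge1$ distinct unstable poles. Along almost every horizontal or vertical chord of $\mathbb D$, the derivative of $\log|B|^2$ is a rational function whose numerator has degree less than $4\nu$. So $\min\{|B|,\delta\}$ has variation at most $4\nu\delta$ on the chord. Integrating over chords gives

$$
\mu_B(D(0,\rho))\le16\,\nu\rho,\qquad \rho\le1 .
$$

The same holds for every $B\circ\varphi$. Use this in Step 2, in place of (8) and of the bound on $\mu_B(\mathbb D)$. The result is

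$$
J^*(P)\le C\,\nu^2\,\delta^{-4+2/n}.
$$

For fixed $\nu$, the prefactor is bounded independently of all multiplicities. The growth in (4) requires many distinct poles, such as the iterated preimages used in Step 5.

**Example 3: the Bezout identity at low degree.** Steps 3 to 7 also apply with $G=V=1$, and the first bound in (14) holds for all $X,Y\in H^\infty$. For small $\delta$, they give Blaschke products $B,L$ of degree at most $\log(1/\delta)$ with $\max\{|B|,|L|\}\ge\delta$. Every solution of $XB-YL=1$ satisfies

$$
\|Y\|_\infty\ge c\,\delta^{-2}\big(\log(1/\delta)\big)^{\beta_1}.
$$

Logarithmic degree therefore suffices to exceed the lower bound of [5]. By (11), no exponent larger than $\alpha$ is possible at this degree. Inequality (11) also shows that a pair attaining the order $\delta^{-2}\log(1/\delta)$ of Uchiyama's bound must have degree $n$ with $\log(2n)\ge c\,(\log(1/\delta))^{1-\beta_2}$.

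## 5 Conclusions

This paper has bounded the optimal tracking cost and the channel input powers of the two-channel loop, under Assumption 2.1 and linear time-invariant control. For small $\delta$ and $n\le\log(1/\delta)$, their worst-case order is $n^{2\alpha+o(1)}\delta^{-4+2/n}$, where $\alpha$ is Littlewood's exponent. Repeated poles and zeros account for the power of $\delta$. The power of $n$ is attained by plants whose poles and zeros are generated by polynomial iteration.

Two points are not settled here. The numerical value of $\alpha$ is not determined. Also, the factor $\log^2(2n/k)$ in (4) is not shown to be sharp. That factor affects the exponents only when $n$ grows faster than every power of $\log(1/\delta)$.
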